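\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\Val}{\mathit{Val}}
\newcommand{\Run}{\mathit{Run}}
\newcommand{\len}{\mathit{len}}
\newcommand{\lag}{\mathit{lag}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{Optimal Strategies and Strong Determinacy\\ in Infinite-state Stochastic Borel Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study turn-based stochastic games on countable graphs, with Borel winning conditions and with values attached to histories. Bro\v{z}ek proved that Player Max has optimal strategies if the winning condition is open and the values accumulate only at $0$. We extend this theorem to all Borel conditions, and replace its hypothesis by the weakest one that can be stated in terms of the graph and the values: the absence of what we call tight traps. A variant of this hypothesis does the same for subgame-perfect strategies. We also prove that a game is strongly determined at every history if and only if at every history at least one of the players has an optimal strategy. This proves Bro\v{z}ek's conjecture on strong determinacy, read at the level of histories, for all bounded Borel payoffs. As an application, we enlarge the class of One Counter games in which Max is known to have optimal strategies.
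\end{abstract}

\section{Introduction}

In the games of this paper, Player Max (he) and Player Min (she) move a token through a countable directed graph, possibly of infinite degree. Depending on the current state, the next one is selected by Max, by Min, or by a fixed lottery. The resulting infinite path is a \emph{run}, and its finite prefixes are \emph{histories}. Max wants the run to belong to a given Borel set $W$, and Min wants the opposite. By results of Martin~\cite{M98} and of Maitra and Sudderth~\cite{MS98}, the game that remains after a history $w$ has a value,
\[
\Val(w)=\sup_\sigma\inf_\pi\Pb_w^{\sigma,\pi}[W]=\inf_\pi\sup_\sigma\Pb_w^{\sigma,\pi}[W],
\]
where $\sigma$ and $\pi$ range over the strategies of Max and Min. A strategy that secures $\Val(w)$ is \emph{optimal at $w$}. A single strategy that is optimal at all histories is \emph{subgame-perfect}.

Optimal strategies need not exist. The main theorem of Bro\v{z}ek~\cite{B11} says that Max has them if $W$ is open (for instance, a reachability condition) and
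\begin{equation}\label{eq:star}\tag{$*$}
\text{for each $\eps>0$, only finitely many numbers in $[\eps,1]$ occur as values.}
\end{equation}
We determine how far a theorem of this kind can go.

The \emph{cost} of a player's move from a history $w$ to a history $w'$ is $|\Val(w)-\Val(w')|$. The move is \emph{free} if its cost is $0$, and a \emph{mistake} otherwise. A \emph{tree rooted at $h$} is a set $K$ of histories extending $h$ that contains $h$ and the parent of each of its other elements. A move is \emph{within} $K$ if both its ends are in $K$. We write $[K]$ for the closed set of runs that pass through $h$ and then stay in $K$ forever.

Max \emph{escapes from $w\in K$ at price $\eta$} if he has a strategy such that, from $w$ and against every strategy of Min, almost surely the run leaves $K$ and none of his moves up to and including the exit costs more than $\eta$.

\begin{definition}\label{def:trap}
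A tree $K$ rooted at $h$ is a \emph{trap} if
\begin{enumerate}
\item[(T1)] $\inf_{w\in K}\Val(w)>0$, and no move within $K$ is a mistake of Max;
\item[(T2)] Max escapes from every $w\in K$ at every price $\eta>0$;
\item[(T3)] Max does not escape from $h$ at price $0$.
\end{enumerate}
The trap is \emph{tight} if no move within $K$ is a mistake of Min either.
\end{definition}

This definition involves the game graph and the values, but makes no other reference to $W$.

\begin{theorem}\label{thm:opt}
Let $(G,W)$ be a game with a Borel winning condition.
\begin{enumerate}
\item[(a)] If there is no tight trap, then Max has a pure optimal strategy at every history. If there is no trap at all, then he has a pure subgame-perfect strategy.
\item[(b)] If $K$ is a trap rooted at $h$, then $(G,W\setminus[K])$ has the same values as $(G,W)$, and Max has no subgame-perfect strategy in it. If $K$ is tight, he has no strategy optimal at $h$ in it.
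\end{enumerate}
\end{theorem}

Thus a graph and a value function guarantee optimal strategies for Max at all histories, whichever Borel condition produced the values, exactly when there is no tight trap. The same holds within the class of open conditions, because $W\setminus[K]$ is open whenever $W$ is.

For a simple trap, let Max decide in round $n$ whether to continue, or to stop and win with probability $1-2^{-n}$. The histories in which he has not yet stopped form a tight trap. He has an optimal strategy if and only if the run that never stops is winning, and the values do not reveal whether it is. A necessary and sufficient criterion for one fixed $W$ is given in Proposition~\ref{prop:crit}.

The following consequence of Theorem~\ref{thm:opt} already contains Bro\v{z}ek's theorem. It allows the values to accumulate anywhere.

\begin{corollary}\label{cor:gap}
Let $W$ be Borel. Suppose that for every $\eps>0$ the costs of Max's mistakes at histories of value at least $\eps$ are bounded away from $0$. Then Max has a pure subgame-perfect strategy. In particular, he has one under~\eqref{eq:star}.
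\end{corollary}

Our second theorem holds for any Borel payoff $f$ from runs to $[0,1]$; a winning condition is the case $f=\one_W$. A game is \emph{strongly determined at $w$} if, for each threshold $\nu\in[0,1]$ and each ${\rhd}\in\{>,\geq\}$, Max has a strategy ensuring $\Ex_w^{\sigma,\pi}[f]\rhd\nu$ against all $\pi$, or Min has a strategy ensuring its negation against all $\sigma$. Bro\v{z}ek proved that open games satisfying~\eqref{eq:star} are strongly determined. He conjectured that a game is strongly determined as soon as one fixed player has optimal strategies everywhere~\cite[Conjecture~1]{B11}. We show that the player may even change from one history to another, and the condition then becomes necessary as well.

\begin{theorem}\label{thm:sdet}
A game with a Borel payoff in $[0,1]$ is strongly determined at every history if and only if at every history at least one player has an optimal strategy.

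For strong determinacy at a single history $h$, it suffices that some player has an optimal strategy at each history reachable from $h$ without mistakes.
\end{theorem}

For conditions that depend on the past, the conjecture has to be read in terms of histories. If optimal strategies are required only from initial states, it fails for a superficial reason (Remark~\ref{rem:states}). Together, the two theorems also identify the sets of values that force strong determinacy (Corollary~\ref{cor:sets}).

\paragraph{Related work and open questions.}
The closest work is~\cite{B11} and its journal version~\cite{B13}. The latter keeps hypothesis~\eqref{eq:star} and proves the conjecture for reachability games. Finitely branching reachability games had been shown to be strongly determined in~\cite{BBKO11}.

Gimbert and Horn~\cite{GH08} proved that optimal strategies exist in finite games with prefix-independent conditions. By Corollary~\ref{cor:gap}, it is enough for Max that finitely many transitions leave his own states. Kiefer, Mayr, Shirmohammadi and Wojtczak~\cite{KMSW17} obtained optimal strategies, even memoryless ones, in finitely branching reachability games where Max cannot make mistakes. They also proved strong determinacy for almost-sure Borel objectives, and showed that it fails for B\"uchi objectives with threshold $1/2$, even under finite branching. Their almost-sure theorem follows from the second part of Theorem~\ref{thm:sdet}: if $\Val(h)=1$, then all histories reachable from $h$ without mistakes have value $1$, and every strategy of Min is optimal there. An analogue of the almost-sure theorem for Blackwell games appears in~\cite{AFPSS26}.

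Several of our tools come from earlier work. The idea of replacing a nearly optimal strategy whenever it falls behind the value is the reset technique of~\cite{GH08,GK14,KMSW17}. Tolerances that depend on the history were studied by Flesch, Herings, Maes and Predtetchinski~\cite{FHMP21}, and Lemma~\ref{lem:reset} is a variant of these constructions. Splitting optimality into a one-step condition and a condition at infinity goes back to Dubins and Savage~\cite{DS65}. What we add is the characterisation by traps, the criterion behind it, and Theorem~\ref{thm:sdet}.

We leave open whether the presence of a tight trap is decidable for One Counter games.

\paragraph{Outline of the paper.}
Section~\ref{sec:defs} fixes notation and collects standard facts. Section~\ref{sec:mistakes} studies games in which mistakes are forbidden. The two theorems are proved in Section~\ref{sec:games}, and Section~\ref{sec:oc} treats One Counter games.

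\section{Preliminaries}\label{sec:defs}

\begin{definition}
A \emph{game graph} $G=(S,\to,\delta)$ consists of a countable set $S$ of states, each of which is stochastic or belongs to one of the players; a relation $\to$ under which every state has a successor; and, for each stochastic state $r$, a probability distribution $\delta(r,\cdot)$ on its successors. A \emph{game} is a game graph together with a Borel payoff $f$ from runs to $[0,1]$. If $f=\one_W$, we denote the game by $(G,W)$.
\end{definition}

A history $w$ is a nonempty finite path, and $\len(w)$ is the number of its transitions. It has the same owner as its last state. Its \emph{children} are its extensions by one transition, and $\Run(w)$ is the set of runs extending it. The sets $\Run(w)$ generate the topology on runs. The prefix of length $n$ of a run $\omega$ is $\omega_n$.

A strategy assigns to each history of its player a distribution on the children. It is \emph{pure} if all these distributions are point masses. Playing $\sigma$ and $\pi$ from $w$ onwards gives a probability measure $\Pb_w^{\sigma,\pi}$ on $\Run(w)$, with expectation $\Ex_w^{\sigma,\pi}$. The \emph{guarantees} of the two strategies are
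\[
g_\sigma(w)=\inf_\pi\Ex_w^{\sigma,\pi}[f],\qquad g^\pi(w)=\sup_\sigma\Ex_w^{\sigma,\pi}[f].
\]
A strategy is optimal at $w$ if its guarantee at $w$ equals $\Val(w)$.

\subsection{Technical Assumptions}

We assume that all transitions from stochastic states have positive probability; the others can be deleted.

Values, including those in~\eqref{eq:star}, are always values of histories. This amounts to unfolding the graph into a forest, as in~\cite[Assumption~1]{B11}. For prefix-independent conditions, the value of a history and the existence of optimal strategies at it depend only on its last state. The same is true for reachability with absorbing targets. In these cases our conventions agree with the usual ones.

Exchanging the players and replacing $f$ by $1-f$ turns each statement into a \emph{dual} one, which we use freely.

\subsection{Known Results for Borel Games}

We need determinacy with pure strategies and countable branching. Since the theorem is usually stated for mixed strategies, we recall Martin's argument in this setting.

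\begin{fact}[cf.~\cite{M98,MS98}]\label{fa:det}
For every history $w$ we have $\sup_\sigma g_\sigma(w)=\inf_\pi g^\pi(w)$, and neither side changes if it is restricted to pure strategies.
\end{fact}

\begin{proof}
Fix $a\in(0,1]$ and $\eps>0$. It suffices to find a pure $\sigma$ with $g_\sigma(w)\geq a$ or a pure $\pi$ with $g^\pi(w)\leq a+\eps$.

Consider the following deterministic game, starting from the position $(w,a)$. In a position $(u,x)$, Player~I offers a labelling $\ell$ of the children of $u$ by numbers in $[0,1]$. If $u$ belongs to Max, some label must be at least $x$. If it belongs to Min, all labels must be. If it is stochastic, their $\delta$-average must be. Player~II picks a child $u'$ with $\ell(u')>0$, and the next position is $(u',\ell(u'))$. Player~I wins if the payoff of the resulting run is at least the lower limit of the chosen labels. This game is determined, by Borel determinacy for arbitrary sets of moves~\cite[Theorem~20.5]{K95}.

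A winning strategy of Player~I labels all extensions of $w$, if we put $0$ everywhere below a label $0$. Let Max always move to a child whose label is at least the current one. The labels then form a bounded submartingale, and $f$ is at least their lower limit on every run. Hence Max guarantees $a$.

Suppose that Player~II has a winning strategy. We give each extension $u$ of $w$ a label $x(u)$. Some $u$ are \emph{active}, and carry a partial play that follows this strategy and ends in $(u,x(u))$. Inactive histories have label $1$ and only inactive children. The history $w$ is active, with label $a$.

For a child $u'$ of an active $u$, let $b(u')$ be the infimum of $\ell(u')$ over the legal offers $\ell$ to which Player~II answers $u'$. If there is no such offer, put $b(u')=1$ and make $u'$ inactive. Otherwise extend the partial play by such an offer with $x(u'):=\ell(u')\leq b(u')+\eps2^{-\len(u')}$.

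If $u$ belongs to Max, then $b\leq x(u)$ on every child: offer $x(u)$ on that child and $0$ elsewhere. If $u$ belongs to Min, then $b\leq x(u)$ on some child: offer $x(u)$ everywhere. Let $\pi$ move to such a child. If $u$ is stochastic, the average of $b$ is at most $x(u)$. Otherwise $\max(b-\theta,0)$ would be legal for a small $\theta>0$, and the answer to it would contradict the definition of $b$.

Under $\pi$, therefore, $x(\omega_n)+\eps2^{-n}$ is a bounded supermartingale. Also $f(\omega)\leq\liminf_n x(\omega_n)$ on every run. Hence $g^\pi(w)\leq a+\eps$.
\end{proof}

Strategies can be chosen independently below different children. This gives the usual \emph{one-step equations}. The number $\Val(w)$ is the supremum, infimum or $\delta$-average of the values of the children, according as $w$ belongs to Max, belongs to Min or is stochastic. The same holds for $g_\sigma$, with the $\sigma(w)$-average in place of the supremum, and dually for $g^\pi$.

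In particular, under $\Pb_w^{\sigma,\pi}$ the process $g_\sigma(\omega_n)$ is a submartingale and $g^\pi(\omega_n)$ is a supermartingale. The process $\Val(\omega_n)$ is a submartingale as long as Max makes no mistakes.

\begin{lemma}\label{lem:persist}
Let Max's strategy $\sigma$ be optimal at $w$, and let $w'$ be a child of $w$. Then $\sigma$ is optimal at $w'$ in each of the following cases: $w$ is stochastic; the move to $w'$ is a free move of Min; $w$ belongs to Max and $\sigma(w)(w')>0$. In the last case the move is free.
\end{lemma}

\begin{proof}
For a free move of Min, $\Val(w')=\Val(w)=g_\sigma(w)\leq g_\sigma(w')$. In the other cases let $p$ be the distribution of the next move. Then
\[
\Val(w)=g_\sigma(w)=\sum_u p(u)g_\sigma(u)\leq\sum_u p(u)\Val(u)\leq\Val(w).
\]
Equality holds throughout, which gives both claims.
\end{proof}

\begin{lemma}\label{lem:levy}
\begin{enumerate}
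\item[(a)] Let $K$ be a tree, and let $\mu,\mu'$ be probability measures on runs with $\mu(\Run(u))\leq\mu'(\Run(u))$ for all $u\in K$. Then $\mu(A)\leq\mu'(A)$ for all Borel $A\subseteq[K]$.
\item[(b)] Let $\tau$ be a pure strategy of Max. Under any $\Pb_w^{\sigma,\pi}$, almost every run on which Max eventually always moves according to $\tau$ satisfies $f(\omega)\geq\limsup_n g_\tau(\omega_n)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For $u\in K$, the set $[K]\cap\Run(u)$ is a decreasing intersection of disjoint unions of sets $\Run(v)$ with $v\in K$, so the inequality holds for it. It follows for relatively open subsets of $[K]$ by additivity, and for Borel subsets by outer regularity.

(b) For an extension $u$ of $w$, let $K_u$ be the tree of extensions of $u$ in which Max follows $\tau$ after $u$. By L\'evy's zero-one law, $\Pb_u^{\tau,\pi}$-almost surely
\[
f(\omega)=\lim_n\Ex_{\omega_n}^{\tau,\pi}[f]\geq\limsup_n g_\tau(\omega_n).
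\]
Since $\tau$ is pure, (a) shows that the exceptional runs in $[K_u]$ are also null for $\Pb_u^{\sigma,\pi}$, and hence for $\Pb_w^{\sigma,\pi}$. There are only countably many $u$.
\end{proof}

\section{Games without Mistakes}\label{sec:mistakes}

Fix a game $(G,W)$. We treat optimal and subgame-perfect strategies together, in two variants.
\begin{itemize}
\item In \emph{variant A}, a \emph{foul} is a mistake of either player. Max's \emph{goal} is to have an optimal strategy at every history.
\item In \emph{variant B}, a foul is a mistake of Max. His goal is to have a subgame-perfect strategy.
\end{itemize}
Let $T_h$ be the tree of histories reachable from $h$ without fouls. Let $W_h$ consist of the runs in $W\cap[T_h]$ and the runs through $h$ that leave $T_h$ by a move of Min. In other words, the first player to commit a foul after $h$ loses. Let $U(h)$ be the value of $h$ in $(G,W_h)$. For $w\in T_h$ we have $W_h\cap\Run(w)=W_w$, so the value of $w$ in $(G,W_h)$ is $U(w)$. The function $\Val$, and the costs, continue to refer to $(G,W)$.

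\begin{proposition}\label{prop:crit}
Let $W$ be Borel. In each variant the following are equivalent.
\begin{enumerate}
\item[(i)] Max achieves his goal.
\item[(ii)] $U(w)\geq\Val(w)$ for all histories $w$.
\item[(iii)] For every $\eps>0$, the function $U$ is bounded away from $0$ on $\{w\mid\Val(w)\geq\eps\}$.
\item[(iv)] Max achieves his goal with pure strategies.
\end{enumerate}
\end{proposition}

The proof uses the following reset lemma, which holds for arbitrary Borel payoffs.

\begin{lemma}\label{lem:reset}
For every game and every function $\varphi$ from histories to $[0,1]$, Max has a pure strategy $\sigma$ with the following properties.
\begin{enumerate}
\item[(a)] If $w$ belongs to Max, and $\varphi(w)>0$ or he has a free move at $w$, then the move $\sigma(w)$ costs at most $\varphi(w)$.
\item[(b)] For all $w$ and $\pi$, $\Pb_w^{\sigma,\pi}$-almost every run with $\liminf_n\varphi(\omega_n)>0$ satisfies
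\[
f(\omega)\geq\limsup_n\bigl(\Val(\omega_n)-\varphi(\omega_n)\bigr).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For a pure $\tau$ put $\lag_\tau(w)=\Val(w)-g_\tau(w)$. If $\tau$ moves from $w$ to $w'$, then $g_\tau(w)=g_\tau(w')\leq\Val(w')$. So this move costs at most $\lag_\tau(w)$.

We assign a pure strategy $\tau_w$ to each history $w$, by induction on the length. Let $\tau$ be the strategy assigned to the parent of $w$, or any pure strategy if there is no parent. If $\lag_\tau(w)\leq\varphi(w)$, put $\tau_w=\tau$. Otherwise we say that there is a \emph{reset} at $w$, and use Fact~\ref{fa:det} to choose $\tau_w$ with $\lag_{\tau_w}(w)\leq\lag_\tau(w)/2$. If $\varphi(w)>0$, we also require $\lag_{\tau_w}(w)\leq\varphi(w)$. If Max has a free move at $w$, we require $\tau_w$ to begin with one. This is possible because he can play nearly optimally after that move.

Put $\sigma(w)=\tau_w(w)$. Then (a) holds by construction.

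Let $Y(w)=g_{\tau_w}(w)$. For a child $w'$ of $w$, let $j(w')=Y(w')-g_{\tau_w}(w')$. Then $j(w')>\varphi(w')/2$ if there is a reset at $w'$, and $j(w')=0$ otherwise. Under $\sigma$ and any $\pi$, the one-step equations give
\[
\Ex\bigl[Y(\omega_{n+1})-j(\omega_{n+1})\bigm|\omega_n\bigr]\geq Y(\omega_n).
\]
As $0\leq Y\leq1$, it follows that $\Ex\bigl[\sum_n j(\omega_{n+1})\bigr]\leq1$, the sum being taken from the starting history onwards.

Hence almost every run with $\liminf_n\varphi(\omega_n)>0$ has finitely many resets. On such a run Max eventually follows a single $\tau_u$, and $g_{\tau_u}(\omega_n)\geq\Val(\omega_n)-\varphi(\omega_n)$ for all large $n$. Now (b) follows by applying Lemma~\ref{lem:levy}(b) to each of the countably many strategies $\tau_u$.
\end{proof}

Taking $f=\one_W$ and $\varphi=\Val/2$ gives the following special case.

\begin{lemma}\label{lem:positive}
In every game $(G,W)$, Max has a pure strategy such that, from every history and against every strategy of Min, almost every run with $\liminf_n\Val(\omega_n)>0$ belongs to $W$.\qed
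\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:crit}]
The implications (ii)$\Rightarrow$(iii) and (iv)$\Rightarrow$(i) are trivial.

(i)$\Rightarrow$(ii). Let $\sigma$ be optimal at $h$ in variant A, and subgame-perfect in variant B. By Lemma~\ref{lem:persist}, for every $\pi$ the probability that Max leaves $T_h$ is zero. Thus $\Pb_h^{\sigma,\pi}[W_h]\geq\Pb_h^{\sigma,\pi}[W]\geq\Val(h)$.

(iii)$\Rightarrow$(iv). Max has a free move at each of his histories $w$, since otherwise $\Val(w)>0=U(w)$. Fix $h$, and delete from the unfolded game $(G,W_h)$ all mistakes of Max at histories in $T_h$. Each deleted move loses immediately, and can be replaced by a free move at no disadvantage. So every $w\in T_h$ still has value $U(w)$.

Apply Lemma~\ref{lem:positive} to this game. By (iii), we get a pure $\sigma$ that makes no mistake in $T_h$ and satisfies, for all $w\in T_h$ and all $\pi$,
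\begin{equation}\label{eq:stay}
\one_W(\omega)\geq\liminf_n\Val(\omega_n)\qquad\text{for $\Pb_w^{\sigma,\pi}$-almost all }\omega\in[T_h].
\end{equation}
In variant A, Min may leave $T_h$ by a move from $u$ to $u'$ with $\Val(u')>\Val(u)$. From $u'$ on, let $\sigma$ follow a pure strategy that wins $W$ with probability at least $\Val(u)$ against every opponent. This does not affect~\eqref{eq:stay}.

Fix $w\in T_h$ and $\pi$. Let $Z_n$ be the value of the longest prefix of $\omega_n$ that lies in $T_h$. This is a bounded submartingale under $\Pb_w^{\sigma,\pi}$; call its limit $Z$. On $[T_h]$ we have $\one_W\geq Z$ almost surely. Given a history at which $T_h$ has just been left, the conditional probability of $W$ is at least $Z$. Hence
\[
\Pb_w^{\sigma,\pi}[W]\geq\Ex_w^{\sigma,\pi}[Z]\geq\Val(w),
\]
and $\sigma$ is optimal at every $w\in T_h$. This settles variant A.

In variant B, let $h$ range over the histories that have length $0$ or end with a mistake of Max. The trees $T_h$ partition the set of all histories, and the strategy constructed for $T_h$ keeps the run in $T_h$. Using each of these strategies on its own tree gives a pure subgame-perfect strategy.
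\end{proof}

Lemma~\ref{lem:reset} also gives a sufficient condition that can be checked run by run, and that applies to real payoffs. Let $d(w)$ be the infimum of the positive numbers among $1$, the costs of Max's moves at $w$ (if $w$ is his), and the differences $\Val(w)-f(\omega)$ for $\omega\in\Run(w)$. Call a run $\omega$ \emph{critical} if $\Val(\omega_n)$ converges to a limit greater than $f(\omega)$ and $\liminf_n d(\omega_n)=0$. For $f=\one_W$, these are the losing runs along which the values have a positive limit and Max keeps being offered arbitrarily cheap mistakes.

\begin{proposition}\label{prop:runs}
Consider a game with a Borel payoff in $[0,1]$. Suppose that Max has a free move at each of his histories, and that the critical runs are null under every $\Pb_w^{\sigma,\pi}$. Then Max has a pure subgame-perfect strategy.
\end{proposition}

\begin{proof}
Take $\sigma$ from Lemma~\ref{lem:reset} with $\varphi=d/2$. A mistake at $w$ has a positive cost, which is at least $d(w)$, so $\sigma$ makes none. Under any $\Pb_w^{\sigma,\pi}$, the submartingale $\Val(\omega_n)$ therefore has a limit $Z$ with $\Ex[Z]\geq\Val(w)$.

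Consider the event $f<Z$. Almost every run in it is non-critical, and so satisfies $\liminf_n\varphi(\omega_n)>0$. It also satisfies $d(\omega_n)\leq\Val(\omega_n)-f(\omega)$ for large $n$. By Lemma~\ref{lem:reset}(b), $f\geq(Z+f)/2$ almost surely on this event, so the event is null. Hence $\Ex[f]\geq\Val(w)$.
\end{proof}

\section{Borel Games}\label{sec:games}

\subsection{Proof of Theorem~\ref{thm:opt}}

We keep the notation of Section~\ref{sec:mistakes}. The main step is to find a trap wherever forbidding fouls lowers the value.

\begin{lemma}\label{lem:trap}
In either variant, if $U(h)<\Val(h)$, then there is a trap $K\subseteq T_h$ rooted at $h$. In variant A this trap is tight.
\end{lemma}

\begin{proof}
By Fact~\ref{fa:det}, Min has a pure strategy $\pi$ whose guarantee in $(G,W_h)$,
\[
b(w)=\sup_\sigma\Pb_w^{\sigma,\pi}[W_h],
\]
satisfies $b(h)<\Val(h)$. Put $D=\Val-b$ and $\theta=D(h)>0$. Let $K$ consist of the $w\in T_h$ such that, on the way from $h$ to $w$, Min follows $\pi$ and $D\geq\theta$ at every history, including $w$. Then $\Val\geq\theta$ on $K$. Together with $K\subseteq T_h$, this gives (T1), and tightness in variant A.

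For (T2) we may assume $0<\eta<\theta$. Apply Lemma~\ref{lem:reset} to $(G,W)$ with the constant function $\varphi=\eta$. All moves of the resulting strategy $\sigma$ cost at most $\eta$. Fix $w\in K$ and any strategy $\pi'$ of Min. Under $\Pb_w^{\sigma,\pi'}$, almost surely
\[
\one_W(\omega)\geq\limsup_n\Val(\omega_n)-\eta.
\]
On runs in $[K]$, Min moves according to $\pi$ after $h$, and $W$ agrees with $W_h$. So the dual of Lemma~\ref{lem:levy}(b), applied to $(G,W_h)$, shows that almost every $\omega\in[K]$ satisfies
\[
\one_W(\omega)\leq\liminf_n b(\omega_n)\leq\limsup_n\Val(\omega_n)-\theta.
\]
The two bounds are incompatible. Hence $[K]$ is null, and $\sigma$ escapes from $w$ at price $\eta$.

For (T3), suppose that some $\sigma$ escapes from $h$ at price $0$. Play it against $\pi$, and let $N$ be the first time at which the run is outside $K$. Then $N$ is almost surely finite. Up to time $N$, the process $\Val(\omega_n)$ is a submartingale and $b(\omega_n)$ is a supermartingale. So $\Ex[D(\omega_N)]\geq\theta$.

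On the other hand, almost surely one of two things happens. Either $\omega_N\in T_h$, and then $D(\omega_N)<\theta$ by the definition of $K$. Or Min has just committed a foul, and then $b(\omega_N)=1$ and $D(\omega_N)\leq0$. Thus $D(\omega_N)<\theta$ almost surely, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
(a) Use variant A if there is no tight trap, and variant B if there is no trap. Lemma~\ref{lem:trap} gives $U\geq\Val$, and Proposition~\ref{prop:crit} gives the required strategies.

(b) Let $W'=W\setminus[K]$, with values $\Val'\leq\Val$. If $w$ is neither in $K$ nor a prefix of $h$, then $\Run(w)\cap[K]=\emptyset$, and so $\Val'(w)=\Val(w)$.

Let $w\in K$ and $\eta>0$. Let Max escape at price $\eta$, and after the exit time $N$ switch to a strategy that guarantees $\Val(\omega_N)-\eta$. By (T1), any mistake of Max at a history in $K$ leaves $K$. Hence
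\[
\Val(\omega_{\min(n,N)})+\eta\,\one_{\{N\leq n\}}
\]
is a bounded submartingale against every strategy of Min. As $N<\infty$ almost surely, $\Ex[\Val(\omega_N)]\geq\Val(w)-\eta$. Therefore $\Val'(w)\geq\Val(w)-2\eta$, and $\Val'=\Val$ on $K$. For the finitely many proper prefixes of $h$, equality follows from the one-step equations, working backwards from $h$. In particular, the two games have the same costs.

Now suppose that, in $(G,W')$, either $\sigma$ is subgame-perfect, or $K$ is tight and $\sigma$ is optimal at $h$. Fix $\pi$. By Lemma~\ref{lem:persist}, at each history in $K$ of positive $\Pb_h^{\sigma,\pi}$-probability, $\sigma$ is optimal and makes no mistake. By L\'evy's zero-one law, almost every $\omega\in[K]$ then satisfies
\[
\one_{W'}(\omega)=\lim_n\Pb_{\omega_n}^{\sigma,\pi}[W']\geq\inf_{w\in K}\Val(w)>0.
\]
Since $W'\cap[K]=\emptyset$, the set $[K]$ is null. So $\sigma$ escapes from $h$ at price $0$, contrary to (T3).
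\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gap}]
Suppose that $K$ is a trap. By (T1) and the hypothesis, there is $\eta>0$ such that all mistakes of Max at histories in $K$ cost more than $\eta$. An escape at price $\eta$ is then an escape at price $0$, so (T2) contradicts (T3). Hence there is no trap, and Theorem~\ref{thm:opt}(a) applies.

Under~\eqref{eq:star}, a mistake at a history of value at least $\eps$ either costs at least $\eps/2$, or joins two of the finitely many values in $[\eps/2,1]$. So the hypothesis holds.
\end{proof}

Theorem~\ref{thm:opt} does not extend to real payoffs. Let Max write an infinite sequence of bits, and pay him the upper density of ones if it is less than $1$, and $0$ otherwise. All values equal $1$, so there are no mistakes and no traps. Yet no strategy is optimal.

\subsection{Proof of Theorem~\ref{thm:sdet}}

Call a strategy $\sigma$ of Max \emph{strict at $w$} if $\Ex_w^{\sigma,\pi}[f]>\Val(w)$ for all $\pi$, and define strict strategies of Min dually. Strict strategies are optimal.

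\begin{lemma}\label{lem:strict}
A game is strongly determined at $w$ if and only if both players have optimal strategies at $w$, or one of them has a strict strategy at $w$.
\end{lemma}

\begin{proof}
Thresholds $\nu\neq\Val(w)$ are settled by nearly optimal strategies. For $\nu=\Val(w)$, the case $\geq$ asks for an optimal strategy of Max or a strict one of Min. The case $>$ asks for a strict strategy of Max or an optimal one of Min.
\end{proof}

This gives the ``only if'' direction of Theorem~\ref{thm:sdet}. The ``if'' direction follows from the second part of the theorem, to which we now turn.

Fix $h$ such that some player has an optimal strategy at each history reachable from $h$ without mistakes. By duality, assume that Max has one at $h$. If he has a strict one, we are done. So assume that $h$ belongs to the set
\[
A=\{w\mid\text{Max has an optimal strategy at $w$, but no strict one}\}.
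\]
We shall construct a strategy of Min that is optimal at $h$. Let $K$ be the tree of histories reachable from $h$ without mistakes and without leaving $A$.

\begin{lemma}\label{lem:K}
Let $w\in K$.
\begin{enumerate}
\item[(a)] If $w$ is stochastic, then all its children are in $K$.
\item[(b)] If $w$ belongs to Min, then it has a child in $K$. From each child outside $K$, Max has a strategy with expected payoff greater than $\Val(w)$ against every $\pi$.
\item[(c)] If $w$ belongs to Max, then it has a child in $K$. From each child outside $K$, Min has a strategy with expected payoff at most $\Val(w)$ against every $\sigma$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By Lemma~\ref{lem:persist}, Max has optimal strategies at all children. If one of them could be chosen strict, together they would form a strategy strict at $w$.

(b) Let $w'\notin K$ be a child. If the move to $w'$ is a mistake, a nearly optimal strategy of Max suffices. Otherwise he has an optimal strategy at $w'$ by Lemma~\ref{lem:persist}. Since $w'\notin A$, he then has a strict one. If no child were in $K$, these strategies would form a strategy strict at $w$.

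(c) No free move leads to a history where Max has a strict strategy, since he has none at $w$. By Lemma~\ref{lem:persist}, some free move leads to a history where he has an optimal strategy. That child is in $K$.

Let $w'\notin K$ be a child. If the move to $w'$ is a mistake, a nearly optimal strategy of Min suffices. Otherwise $w'\notin A$ and Max has no strict strategy at $w'$, so he has no optimal one there. By the hypothesis on $h$, Min has an optimal strategy at $w'$.
\end{proof}

Thus $K$ is itself a game graph, and $\Val(\omega_n)$ is a martingale on it under all strategies. Let $\mathcal H$ be the game on $K$ with the Borel winning condition
\[
E=\{\omega\in[K]\mid f(\omega)>\limsup_n\Val(\omega_n)\}.
\]
Here and below, $\Val$ refers to the original game.

\begin{lemma}\label{lem:zero}
Every $w\in K$ has value $0$ in $\mathcal H$.
\end{lemma}

\begin{proof}
Otherwise Max has a pure strategy $\tau$ in $\mathcal H$ whose guarantee $e$ satisfies $e(w)=2c$ for some $c>0$. We construct a strategy $\sigma$ strict at $w$, contradicting $w\in A$.

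Let $L\subseteq K$ be the tree of histories reachable from $w$ while keeping $e\geq c$. The strategy $\sigma$ follows $\tau$ until the time $N\leq\infty$ at which the run leaves $L$. There are three cases.
\begin{enumerate}
\item The run reaches $\omega_N\in K$ with $e(\omega_N)<c$. Then $\sigma$ switches to a strategy optimal at $\omega_N$, which exists because $\omega_N\in A$.
\item Min moves out of $K$ at time $N$. Then $\sigma$ switches to the strategy from Lemma~\ref{lem:K}(b).
\item The run stays in $L$ forever.
\end{enumerate}

Fix a strategy $\pi$ of Min in the original game. Turn it into a strategy $\pi'$ in $\mathcal H$ by redirecting the probability of all moves out of $K$ to a child in $K$. Each history in $L$, and each history $\omega_N$ from case~1, is at least as likely under $(\tau,\pi')$ as under $(\sigma,\pi)$.

Under $(\tau,\pi')$, the process $e(\omega_n)$ is a submartingale. If case~1 has probability $p$ under this pair, then $2c\leq cp+(1-p)$, and so $p<1$. Moreover, by Lemma~\ref{lem:levy}(b), almost every run in $[L]$ satisfies $\one_E\geq c$, that is, belongs to $E$. By the comparison of probabilities above and Lemma~\ref{lem:levy}(a), both conclusions hold under $(\sigma,\pi)$ as well.

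Now work under $\Pb_w^{\sigma,\pi}$. Let $Z_n$ be the value of the longest prefix of $\omega_{\min(n,N)}$ that lies in $K$. By Lemma~\ref{lem:K}(a), and since the players' moves within $K$ are free, $Z_n$ is a bounded martingale. Its limit $Z$ has expectation $\Val(w)$. In case~1 we have $\Ex[f\mid\omega_N]\geq Z$. In case~2 we have $\Ex[f\mid\omega_N]>Z$. In case~3 we have $f>Z$ almost surely. Cases~2 and~3 together have positive probability, so $\Ex[f]>\Val(w)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sdet}]
By Lemma~\ref{lem:zero} and the dual of Lemma~\ref{lem:positive}, Min has a strategy $\pi$ in $\mathcal H$ under which $E$ is null against every strategy of Max in $\mathcal H$. Extend $\pi$ to the original game: if Max leaves $K$, switch to the strategy from Lemma~\ref{lem:K}(c).

Let $\sigma$ be any strategy of Max. Redirecting its moves out of $K$ as above, and using Lemma~\ref{lem:levy}(a), we get $\Pb_h^{\sigma,\pi}[E]=0$.

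Let $Z_n$ be the value of the longest prefix of $\omega_n$ in $K$. This is a bounded martingale under $\Pb_h^{\sigma,\pi}$, with limit $Z$. On $[K]$ we have $f\leq Z$ almost surely. Given a history at which Max has just left $K$, the conditional expectation of $f$ is at most $Z$. Hence $\Ex_h^{\sigma,\pi}[f]\leq\Ex_h^{\sigma,\pi}[Z]=\Val(h)$.

So both players have optimal strategies at $h$, and Lemma~\ref{lem:strict} completes the proof.
\end{proof}

\subsection{Sets of Values}

Condition~\eqref{eq:star} looks only at the set of values. We can now say exactly what this set can guarantee. The next construction adapts the examples of~\cite{B11} to prescribed values. A \emph{lottery of value $y$} is a stochastic state leading to a winning sink with probability $y$, and to a losing sink otherwise.

\begin{example}\label{ex:chain}
Let $\{0,1\}\subseteq V\subseteq[0,1]$, and let $c>0$ be an accumulation point of $V$. Choose a strictly monotone sequence $z_n\to c$ in $V\cap(0,1)$. Put $x_n=\max(z_n,z_{n+1})$ and $y_n=\min(z_n,z_{n+1})$. Let $\beta=0$ if the sequence increases, and $\beta=1$ if it decreases. Then $c\neq\beta$.

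In state $r_n$, Max either stops and takes a lottery of value $y_n$, or continues. If he continues, a stochastic state leads to $r_{n+1}$ with probability $(x_n-\beta)/(x_{n+1}-\beta)\in(0,1)$, and to the sink of value $\beta$ otherwise. His objective is to reach the winning sink.

From $r_n$, planning to stop at $r_m$, and planning never to stop, win with the respective probabilities
\[
x_n-\frac{x_n-\beta}{x_m-\beta}\,(x_m-y_m)\qquad\text{and}\qquad x_n-\frac{x_n-\beta}{c-\beta}\,c.
\]
Both are less than $x_n$, and the first tends to $x_n$ as $m\to\infty$. Every strategy is a mixture of these plans. Hence $\Val(r_n)=x_n$, all values lie in $V$, and no strategy is optimal at $r_0$.
\end{example}

\begin{corollary}\label{cor:sets}
Let $\{0,1\}\subseteq V\subseteq[0,1]$, and let $V'$ be the set of accumulation points of $V$ in $[0,1]$. Consider the games $(G,W)$, with $W$ Borel, whose values all lie in $V$.
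\begin{enumerate}
\item[(a)] Max has optimal strategies at all histories of all these games if and only if $V'\subseteq\{0\}$.
\item[(b)] All these games are strongly determined at all histories if and only if $V'\subseteq\{0\}$ or $V'\subseteq\{1\}$.
\item[(c)] All those with $W$ open are strongly determined at all histories if and only if $V'\subseteq\{0\}$ or no element of $V$ is the limit of a strictly decreasing sequence in $V$.
\end{enumerate}
\end{corollary}

\begin{proof}
If $V'\subseteq\{0\}$, then~\eqref{eq:star} holds. So (a) follows from Corollary~\ref{cor:gap} and Example~\ref{ex:chain}. Sufficiency in (b), and that of the first alternative in (c), follow from (a), its dual, and Theorem~\ref{thm:sdet}.

Under the second alternative in (c), Min always has a free move. As $W$ is open, the values along any run in $W$ are eventually $1$, so no run is critical for her. The dual of Proposition~\ref{prop:runs} gives her optimal strategies, and Theorem~\ref{thm:sdet} applies.

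If the condition in (b) or (c) fails, Example~\ref{ex:chain} gives a game with values in $V$ in which only Max makes choices and he has no optimal strategy. There is also such a game for Min. In (b), take the dual example. In (c), let her choose among lotteries whose values lie in $V$ and decrease strictly to an element of $V$.

Pick $v\in V\cap(0,1)$. Add a stochastic root that leads to each of these two games with a small probability $\eta>0$. Divide the remaining probability between the two sinks so that the root has value $v$. From the root, Max wins with probability $v-\eta\,a(\sigma)+\eta\,a'(\pi)$, where $a$ and $a'$ are positive functions with infimum $0$. So neither player has an optimal strategy there, and by Lemma~\ref{lem:strict} the game is not strongly determined. In (c) it is a reachability game.
\end{proof}

\begin{remark}\label{rem:states}
Take the reachability game just constructed, for $V=[0,1]$. Add a state $s$ in which Max chooses between its root and a lottery of value $v$, and declare all runs that do not start in $s$ losing. The condition is still open. Max has an optimal strategy from every initial state: the lottery is optimal from $s$, and all other initial states have value $0$. But at $s$ he has no strict strategy and Min has no optimal one, so the game is not strongly determined. Thus histories cannot be replaced by initial states in Theorem~\ref{thm:sdet}.
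\end{remark}

\section{One Counter Games}\label{sec:oc}

A One Counter game~\cite{BBE10} is described by a finite set $Q$ of control states and a set of rules $(q,k,q')\in Q\times\{-1,0,1\}\times Q$, with at least one rule from each control state. Each control state belongs to a player or is stochastic. In the latter case its rules carry positive probabilities. The states of the game are the configurations $q_n$, where $n\geq0$ is the counter. For $n>0$ a rule $(q,k,q')$ gives a transition $q_n\to q'_{n+k}$. Configurations with counter $0$ are absorbing.

Fix a prefix-independent Borel set $P\subseteq Q^\omega$. Let Max win if the counter reaches $0$ or the sequence of control states lies in $P$. For $P=\emptyset$ this is the \emph{termination} condition. If $P$ is a parity condition, then Min's objective is an energy-parity objective.

The value of a history depends only on its last configuration. A sequence of rules that wins from $q_{n+1}$ also wins from $q_n$. Hence $\Val(q_n)$ is non-increasing in $n$, and has a limit $\lambda(q)$. For termination these limits are computable, and Bro\v{z}ek obtained optimal strategies for Max when all of them are $0$ or $1$~\cite[Section~5]{B11}.

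Call a control state $q$ of Max \emph{tied} if $0<\lambda(q)<1$ and at least two rules $(q,k,q')$ satisfy $\lambda(q')=\lambda(q)$. An \emph{end component} is a nonempty set $C\subseteq Q$ such that any two of its elements, possibly equal, are joined by a nonempty path of rules inside $C$, and no rule leads from a stochastic element of $C$ out of $C$.

\begin{corollary}\label{cor:oc}
If no tied control state lies in an end component, then Max has a pure subgame-perfect strategy, and the game is strongly determined at every history. If moreover $P=\emptyset$, he has a pure memoryless optimal strategy from every configuration.
\end{corollary}

\begin{proof}
We check the hypotheses of Proposition~\ref{prop:runs}. Free moves exist because the branching is finite.

Let $\omega$ be a critical run, with limit value $c>0$. It never reaches counter $0$, and there is a sequence of times at which Max has mistakes whose costs tend to $0$. The counters at these times tend to infinity, since configurations with bounded counter yield only finitely many costs. Passing to a subsequence, we may assume that at all these times the control state is the same $q$, the cheap mistake uses the same rule $(q,k,q')$, and the same rule $(q,l,q'')$ is free. These two rules are different. Taking limits gives
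\[
\lambda(q)=\lambda(q')=\lambda(q'')=c.
\]
If $c=1$, then all configurations $q'_n$ have value $1$, and the first rule is never a mistake. So $c<1$. Thus $\omega$ visits a tied control state infinitely often.

Under any strategies, almost every run that avoids counter $0$ and visits a stochastic control state infinitely often uses all its rules infinitely often. So on almost every such run the control states visited infinitely often form an end component. Hence the critical runs are null. Proposition~\ref{prop:runs} and Theorem~\ref{thm:sdet} give the first two claims.

For the last claim we use~\cite[Theorem~5]{KMSW17}: in a finitely branching reachability game in which no transition of Max decreases the value, he has a pure memoryless optimal strategy. Our subgame-perfect strategy makes no mistakes, so deleting all value-decreasing transitions of Max leaves the values unchanged. The cited theorem applies to the reduced game. The strategy it provides is optimal in the original game too, because Min's choices were not restricted.
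\end{proof}

When $P=\emptyset$ and all limits are $0$ or $1$, there are no tied states, and we recover Bro\v{z}ek's corollary. Corollary~\ref{cor:oc} permits arbitrary limits, and excludes only ties that Max can meet infinitely often. Some such restriction is needed: the termination game of~\cite[Example~2]{B11} has a single control state of Max, which is tied and lies in an end component, and he lacks optimal strategies in it.

\end{document}
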